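# One Edit Is Easy, Two Are Hard: Client Preservation for First-Fit Ledgers with Finite Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-fit ledger is an ordered list of grants, each with a scope and a quota. Every call spends the first matching grant that has quota left. A revision *preserves clients* if the new ledger admits every call sequence that the old one did. Agenra, a recent authorization language for LLM agents, certifies this property with incomplete structural rules or with a relation on counters that can be exponentially large. We determine where exact checking becomes intractable. Our setting is one ledger, single-effect calls from an explicit finite set, and no refunds.

With finite quotas, any change to the scope, the quota or the position of one grant can be checked in polynomial time. Changing two attributes of the same grant is coNP-complete. This holds even if the revision adds one effect to a scope and raises its quota from one to two, while all other quotas are one.

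Equivalence is easier. We decide in polynomial time whether two arbitrary ledgers admit the same clients, and we give a complete set of rewrite rules. Both results allow unlimited quotas.

## 1 Introduction

Giving an agent more permission can stop it from finishing its task. Suppose an assistant holds two grants, searched in order: one message to Bob, then one message to Alice. It can write to Alice and then to Bob. Now let the first grant cover Alice as well. The message to Alice spends that grant, and the message to Bob is refused. Barth and Mitchell found this behavior in digital-rights licenses [2]. Ammanaghatta Shivakumar, Priya and Gao made it the central maintenance problem of Agenra [1].

Agenra has two ways to certify that a revision loses no client. Its structural rules cover quota increases, appended grants and swaps of independent grants, and they miss harmless widenings. Its simulation certificates relate old and new usage counters. Such a relation must contain every reachable counter vector, which gives $\prod_i(q_i+1)$ entries for disjoint grants with quotas $q_i$. This leaves open which revisions have a check that is both exact and efficient.

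We show that the boundary lies between one edit and two. A widening can be checked exactly in polynomial time, and a quota increase never loses a client. Applying both to the same grant is the obvious repair for the example above, yet checking that repair is coNP-complete.

Our approach follows the calls on which the two ledgers disagree. Every single edit that we treat reduces to tracking two such calls, and the only other information needed is one scope. With three such calls, one can serve as a time marker that makes the choices of the other two constrain each other.

The results below concern the model of Section 2.

1. **One edit.** For finite quotas, we give an exact polynomial-time test for changing the scope, quota or position of one grant. Apart from the direction of a quota change, the sizes of the positive quotas do not affect the verdict. With unlimited quotas, the test covers widening, narrowing, quota changes and adjacent swaps (Theorem 4.3).
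2. **Two edits.** Preservation is coNP-complete when one grant gains one effect and its quota rises from one to two (Theorem 5.2). This revision deletes one unit of authority and inserts two. Any revision with at most two such operations can be checked in polynomial time (Proposition 5.4).
3. **Equivalence.** Two finite-quota ledgers admit the same clients exactly when independent swaps and regrouping of quota turn one into the other. Three further rules handle unlimited quotas, and equivalence is decidable in polynomial time (Theorem 6.2).

## 2 Ledger and Revision Model

Fix a finite set $E$ of *effects*, which we treat as letters. A *grant* $S^q$ has a scope $S\subseteq E$ and a quota $q\in\mathbb N\cup\{\infty\}$. A *ledger* is a list of grants, written by juxtaposition. A *unit* is a grant with quota one, written $S$, and a finite grant $S^q$ behaves as $q$ consecutive units. An *$x$-unit* is a unit whose scope contains $x$.

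A *client* is a word over $E$. Each letter in turn is charged to the first grant that contains it and has quota left. Let $L(P)$ be the set of words all of whose letters can be charged by $P$. The revision $P\to P'$ *preserves clients*, written $P\preceq P'$, if
$$L(P)\subseteq L(P').$$
A word in $L(P)\setminus L(P')$ is *lost*. In complexity statements, scopes are explicit sets, quotas are written in binary, and $N$ is the total number of grants.

**Edits.** An *edit* changes one attribute of one grant: its scope, its quota or its position. Inserting or deleting a grant counts as a quota edit from or to zero.

**What the model covers.** This is Agenra's allocator for one permission list, single-effect calls and fixed resource bindings. One may also take $E$ to be the binding/effect rows of Agenra's matching table. For finite quotas, a simulation certificate over those rows then exists exactly when $P\preceq P'$, because the counter pairs reached by words of $L(P)$ form one. Section 5 also considers several ledgers and changing bindings. We do not model flow, origin, history or approval rules.

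### 2.1 Reading a Ledger Grant by Grant

Let $\delta_S(w)$ be $w$ with its first letter in $S$ deleted, if there is one. Let $\delta_S^\infty$ delete all letters in $S$. A leading grant $S^q$ is charged for exactly the first $q$ letters in $S$, so the rest of the ledger sees $\delta_S^q(w)$. Let $\rho_P$ apply these filters in ledger order. Then $w\in L(P)$ if and only if $\rho_P(w)$ is empty.

**Lemma 2.1 (Subsequences and prefixes).**

(a) *If $u$ is a subsequence of $w$, then $\rho_P(u)$ is a subsequence of $\rho_P(w)$. Hence $L(P)$ is closed under subsequences, and inserting a grant or raising a quota preserves clients.*

(b) *Let $V$ be the union of the unlimited scopes of $C$. Then $CP\preceq CP'$ if and only if $P\preceq P'$ on words over $E\setminus V$.*

*Proof.* For (a), fix an embedding of $u$ in $w$. If the position deleted by $\delta_S$ from $w$ belongs to $u$, it is deleted from $u$ too. Otherwise all of $u$ embeds in $\delta_S(w)$. Now iterate.

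For (b), it suffices to show that the image of $\rho_C$ is $(E\setminus V)^*$. Its outputs avoid $V$. On $(E\setminus V)^*$, each unlimited filter of $C$ is the identity. Each $\delta_S$ maps this set onto itself, since doubling the first $S$-letter of a word, if it has one, gives a preimage. ∎

The following identities hold between filters, so they are valid anywhere in a ledger. Here $\varepsilon$ is the empty ledger.

| Rule | Identity | Condition |
|---|---|---|
| I1 | $S^pT^q\equiv T^qS^p$ | $S\cap T=\emptyset$ |
| I2 | $S^pS^q\equiv S^{p+q}$ and $S^0\equiv\emptyset^q\equiv\varepsilon$ | |
| I3 | $S^qU^\infty\equiv U^\infty$ | $S\subseteq U$ |
| I4 | $U^\infty S^q\equiv U^\infty(S\setminus U)^q$ | |
| I5 | $U^\infty V^\infty\equiv(U\cup V)^\infty$ | |

Rules I4 and I1 move the unlimited grants to the end, and I5 merges them. Every ledger therefore has a *normal form*
$$G_1^{q_1}\cdots G_n^{q_n}U^\infty,$$
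with nonempty scopes $G_i$, positive finite quotas $q_i$ and a possibly empty $U$.

**Lemma 2.2 (Exchange).** *Let $M$ have finite quotas. For every scope $S$ and word $w$, we have $\rho_{SM}(w)=\rho_{MG}(w)$, where $G$ is $S$ or a scope of $M$. The scope $G$ may depend on $w$.*

*Proof.* Consider adjacent units $GH$ acting on a word. If its first $G$-letter and its first $H$-letter occupy the same position, then $GH$ acts as $HH$. Otherwise $GH$ acts as $HG$. Apply this observation to each unit $H$ of $M$ in turn. ∎

## 3 How a Changed Scope Loses a Client

We first compare $SD$ with $TD$. Only the leading unit differs, and the common suffix $D$ is arbitrary.

### 3.1 Tracking the Disagreement

Run both ledgers on one word, grant by grant. Each *side*, old or new, has a *view* consisting of the positions it has not deleted. A position in both views is *shared*. A position in only one view is a *token* of that side. The positions in at least one view, with these labels, form a *marked word*. The symbol $\bot$ denotes a fictitious position after the end of the word, and it belongs to no scope.

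Suppose both sides now apply a unit $G$. Let $c$ be the first shared position with a letter in $G$, or $\bot$ if there is none. A token is *hit* if its letter is in $G$ and it precedes $c$. A side with a hit token deletes its earliest hit token. A side without one deletes $c$, or nothing if $c=\bot$.

If exactly one side has a hit token, then $c$ survives in that side's view alone. We say that the deleted token *moves* to $c$, or *vanishes* if $c=\bot$. Tokens move only to the right, and neither side's number of tokens can grow. A lost word has a new-side token at every stage of $D$. Otherwise the new view would be a subsequence of the old view, and Lemma 2.1(a) would show that the word is not lost.

### 3.2 Signatures

A *signature* is a tuple $(s,x,y,F)$ consisting of a side $s$, a scope $F$, a letter $x\notin F$ and an element $y\in E\cup\{\bot\}$. A marked word *fits* it if:

- its only tokens are an $x$ on side $s$ and, unless $y=\bot$, a later $y$ on the other side $\bar s$;
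- every shared letter before $y$ lies outside $F$.

The *initial* signatures for $SD\to TD$ are
$$(\text{old},x,y,S)\quad\text{for } x\in T\setminus S,\ y\in S\cup\{\bot\},$$
$$(\text{new},x,y,T)\quad\text{for } x\in S\setminus T,\ y\in T\cup\{\bot\}.$$
A scope $G$ allows four transitions from $(s,x,y,F)$.

| Transition | Condition | Result |
|---|---|---|
| Stay | none | $(s,x,y,F)$ |
| Advance | $x\in G$, $c\in G\setminus F$ | $(s,c,y,F)$ |
| Overtake | $x\in G$, $y\in E\setminus G$, $c\in G\cup\{\bot\}$ | $(\bar s,y,c,G)$ |
| Renew | $x\notin G$, $y\in G$, $c\in G\cup\{\bot\}$ | $(s,x,c,G)$ |

Let $U$ be the unlimited scope in the normal form of $D$. A signature is *losing* if its new-side letter is in $E\setminus U$ and its old-side letter is in $U\cup\{\bot\}$.

**Theorem 3.1 (Scope test).** *Let $D=G_1^{q_1}\cdots G_n^{q_n}U^\infty$ be in normal form. Then $SD\not\preceq TD$ if and only if some sequence of $n$ transitions, the $i$th for scope $G_i$, leads from an initial signature to a losing one. This can be decided in time $O(N^2|E|^3)$.*

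*If $S\subseteq T$ and some word is lost, then a lost word has the form*
$$x\,\alpha\,y\,\beta,\qquad x\in T\setminus S,\quad \alpha\in(E\setminus S)^*,\quad y\in S. \tag{1}$$

*Proof.* **From a lost word to a path.** Let $x$ be the first letter of the word in $S\cup T$. It exists and is not in $S\cap T$, since otherwise the views would agree. After the leading units, the marked word therefore fits an initial signature.

Suppose it fits $(s,x,y,F)$ before a unit $G$, and define $c$ as in Section 3.1. A token must remain afterwards. This excludes the case in which both tokens are hit, and the case in which $x$ is hit and $y=c=\bot$. Four cases remain.

- No token is hit. The word still fits the same signature.
- Only $x$ is hit, and $c$ precedes $y$. Then $c\notin F$, and the step is an Advance.
- Only $x$ is hit, and $y$ precedes $c$. Then $y\notin G$, and the step is an Overtake.
- Only $y$ is hit. Since $x$ precedes $y$, we have $x\notin G$, and the step is a Renew.

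In the last two cases, the shared letters before $c$ avoid $G$ by the choice of $c$. After the last finite grant, the old view lies in $U^*$ and the new view does not. The signature is then losing.

This path has $q_i$ transitions for $G_i$, and we can replace them by one. Ignoring Stay, an Advance can be followed at the same scope only by an Advance or an Overtake. The composite is again an Advance or an Overtake. An Overtake or a Renew can be followed only by a Renew, which merely changes $c$.

**From a path to a lost word.** Say that a marked word fits $(s,x,y,F)$ *tightly* if it fits and begins with its token $x$. It then has the form $x\alpha y\beta$, where $\alpha$ and $\beta$ are shared and $\alpha$ avoids $F$. When the second token is $\bot$, we omit it together with $\beta$.

We claim that every word fitting the result of a transition tightly is the image, under one unit $G$, of a word fitting its source tightly. For three of the transitions, the table gives the preimage. In each preimage the tokens are $x$ and $y$, and $c$ is shared.

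| Transition | Word | Preimage |
|---|---|---|
| Advance | $c\,\alpha\,y\,\beta$ | $x\,c\,\alpha\,y\,\beta$ |
| Overtake | $y\,\alpha\,c\,\beta$ | $x\,y\,\alpha\,c\,\beta$ |
| Renew | $x\,\alpha\,c\,\beta$ | $x\,y\,\alpha\,c\,\beta$ |

The first preimage fits because $c\notin F$. In the other two, $\alpha$ avoids $G$, so the hit token moves to $c$.

For Stay, insert a shared copy of the word's first $G$-letter immediately after that letter. If there is no $G$-letter, leave the word unchanged. Applying $G$ restores the marked word, whether the copied letter was shared or a token. The preimage fits because $x$ and $\alpha$ avoid $F$. This proves the claim.

Now start from the word consisting only of the tokens of the losing signature. The grant $U^\infty$ admits its old view and rejects its new view. Take preimages along the path, using Stay for the other $q_i-1$ units of each grant. We obtain a word $x\alpha y\beta$ that fits an initial signature tightly. Applying $\delta_S$ and $\delta_T$ to its unmarked version produces exactly this marked word, so the unmarked version is lost. If $S\subseteq T$, it has form (1), since a lost word needs a new-side token.

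Finally, $F$ is always one of $S,T,G_1,\dots,G_n$. Each of the $n$ layers thus has $O(N|E|^2)$ signatures, each with $O(|E|)$ successors. ∎

**Why the signature records a scope.** Let $D=\{a,b,c\}\{c\}$. The widening $\{b\}D\to\{a,b\}D$ loses $acb$. The old-side token $a$ advances to $c$ and then vanishes. The widening $\{b,c\}D\to\{a,b,c\}D$ preserves clients. Here $c\in F$, so no shared $c$ can precede the new-side token, and that Advance is unavailable.

## 4 What One Edit Preserves

Theorem 3.1 ignores the sizes of the finite quotas in $D$. We now remove the dependence on the edited grant's quota, and then handle changes of position.

**Lemma 4.1 (Scope edits).**

(a) *If $S\subseteq T$ or $T\subseteq S$, and $1\le q<\infty$, then $S^qD\preceq T^qD$ if and only if $SD\preceq TD$.*

(b) *Put $D'=T^\infty D$. Then $S^\infty D\preceq D'$ if and only if $SD'\preceq\emptyset D'$.*

*Proof.* For (a), assume $SD\preceq TD$. By Lemma 2.2, the ledger $TS^i$ acts on any given word as $S^iS$ or as $S^iT$. Hence $S^{i+1}D\preceq TS^iD$. Adding a common prefix gives $T^jS^{i+1}D\preceq T^{j+1}S^iD$, and these inclusions chain from $S^qD$ to $T^qD$.

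Conversely, let $w$ be lost for $SD\to TD$. Then $S\neq\emptyset$. If $x\in S\cap T$, then $x^{q-1}w$ is lost at quota $q$. If there is no such $x$, then $T=\emptyset$ and $w$ itself remains lost.

For (b), part (a) shows that $SD'\preceq D'$ is equivalent to $S^qD'\preceq D'$ for all finite $q$, and hence to $S^\infty D'\preceq D'$. This implies $S^\infty D\preceq D'$ by Lemma 2.1(a). Conversely, erasing the $T$-letters from a word in $L(S^\infty D')\setminus L(D')$ gives a word in $L(S^\infty D)\setminus L(D')$. ∎

Next, move $S^q$ across a block $M$. A grant of $M$ that is disjoint from $S$ and from all earlier grants of $M$ commutes to the front of both ledgers, where it can be cancelled. After repeating this step, each grant of $M$ meets $S$ or an earlier grant of $M$. Call such a block *attached to $S$*.

**Lemma 4.2 (Moves).** *Let all quotas be positive and finite, and let $M$ be attached to $S$.*

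(a) *$S^qMD\preceq MS^qD$ if and only if $GD\preceq SD$ for every scope $G$ of $M$.*

(b) *$MS^qD\preceq S^qMD$ if and only if $SD\preceq GD$ for every scope $G$ of $M$.*

*The "if" directions also hold when $D$ has unlimited grants.*

*Proof.* **Sufficiency.** Put $B=S^iMS^j$. By Lemma 2.2, $SB$ acts on any given word as $BG$, where $G$ is $S$ or a scope of $M$. The condition in (a) therefore gives $SBD\preceq BSD$. The condition in (b) gives $BSD\preceq SBD$. Move the $q$ units one at a time.

For necessity we use a counting fact. The two ledgers have equally many $y$-units. If an admitted word spends more of them in the new ledger than in the old, then appending copies of $y$ produces a lost word.

**Necessity in (a).** Suppose first that $H$ is the first unit of $M$ not contained in $S$. Since $M$ is attached, there is an $x\in H\cap S$. Choose $y\in H\setminus S$. Feed copies of $x$ until the new ledger spends $H$. The old ledger spends $S^q$ first, so it has spent only units contained in $S$. It has therefore spent no $y$-unit, and a word is lost.

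We may now assume that every scope of $M$ lies in $S$. Suppose $GD\not\preceq SD$ for some unit $G$ of $M$. By (1), there is a word $x\alpha y\beta$ with $x\in S$, $y\in G$ and $x\alpha$ avoiding $G$, such that
$$x\alpha\beta\in L(D),\qquad \alpha y\beta\notin L(D). \tag{2}$$
Take $G$ to be the last unit of $M$ that contains $y$ and no letter of $x\alpha$. Feed the following letters, all of which the old block $S^qM$ absorbs.

1. Feed $y$ until the new ledger spends $G$. The old ledger still has $G$, because $q\ge1$.
2. Feed letters of $S\setminus G$ until every free unit of the old block is contained in $G$. This exhausts the old $S^q$, because $x\in S\setminus G$.
3. Feed $y$ until $G$ is the first free $y$-unit of the old block.

By the choice of $G$, every other free unit of the old block lies in $G\setminus\{y\}$. Such a unit matches none of the letters fed, so it is free in the new ledger too. By Lemma 2.1(a), every unit of $M$ spent by the old ledger is spent by the new one. The new $M$ has thus absorbed exactly one more letter than the old $M$, and the new $S^q$ has absorbed $q-1$ letters.

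The remaining ledgers are $M_1GM_2D$ and $M_1M_2SD$, where the scopes of $M_2$ lie in $G\setminus\{y\}$. Cancel $M_1$, and choose $\beta'$ with $\rho_{M_2}(\beta')=\beta$. On $x\alpha y\beta'$, the blocks $GM_2$ and $M_2S$ output the two words in (2). Hence a word is lost.

**Necessity in (b).** Write $M=G_1\cdots G_r$ as units and put $G_0=S$. Suppose first that $G_h$ is the first unit not containing $S$, and choose $y\in S\setminus G_h$. Take the largest $i<h$ for which $G_i$ meets $G_h$, and choose $x\in G_i\cap G_h$. On $y^ix$, the old ledger spends $G_1,\dots,G_i$ and $G_h$, of which $i$ are $y$-units. The new ledger spends $i+1$ units of $S^qG_1\cdots G_i$, all of which are $y$-units. Hence a word is lost.

We may now assume that every $G_i$ contains $S$. Suppose $SD\not\preceq GD$ for some scope $G$ of $M$. By (1), there are $x\in G\setminus S$, $y\in S$ and words $\alpha,\beta$ satisfying (2), with $\alpha$ avoiding $S$. Let $G_i$ be the last $x$-unit of $M$, and consider
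$$y^{q+i-1}\,x\,y^{r-i}\,\alpha\,y\,\beta .$$
The new block $S^qM$ absorbs the first $q+r$ letters and outputs $\alpha y\beta$. The old block $MS^q$ has no free $x$-unit when $x$ arrives, and it has exactly one unit $S$ left when $\alpha$ begins. It outputs $x\alpha\beta$. By (2), the word is lost. ∎

**Theorem 4.3 (One edit).** *Preservation under a given edit is decidable in polynomial time in each of the following cases:*

1. *all quotas are finite, and the edit is any change to the scope, quota or position of one grant;*
2. *quotas may be unlimited, and the edit widens or narrows a scope, changes a quota, or swaps two adjacent grants.*

*At most $N$ applications of Theorem 3.1 suffice. Apart from the direction of a quota change, the verdict does not depend on the sizes of the positive finite quotas.*

*Proof.* Drop grants with quota zero and cancel the common prefix by Lemma 2.1(b).

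Lemma 4.1 handles widening and narrowing. With finite quotas, any other scope edit removes some letter $x$ from a scope. It lowers the number of $x$-units and so loses a power of $x$.

Raising a quota preserves clients. To lower $S^q$ to $S^{q'}$, cancel $S^{q'}$ and narrow the remaining grant to $\emptyset$.

Lemma 4.2 handles moves in finite ledgers. It remains to treat $S^pT^qD\to T^qS^pD$ when unlimited grants are present. Disjoint scopes commute. Suppose $p$ and $q$ are finite and $x\in S\cap T$. The word $x^{p+q-1}$ leaves the ledgers $TD$ and $SD$, so $TD\preceq SD$ is necessary. Lemma 4.2(a) shows that it is sufficient. If one of the swapped grants is unlimited, the identity $S^\infty T^q\equiv(T\setminus S)^qS^\infty$ turns the swap, in either direction, into a widening or a narrowing.

None of the resulting tests reads the size of a finite quota. ∎

**Corollary 4.4 (Largest preserving widening).** *Fix a ledger and one of its grants $S^q$, with $q$ positive and finite. There is a set $S^*$, computable in polynomial time, such that widening this grant to $T\supseteq S$ preserves clients exactly when $T\subseteq S^*$.*

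*Proof.* Cancel the prefix and apply Lemma 4.1(a). The initial signatures for $S\to T$ are the union of those for $S\to S\cup\{x\}$ over $x\in T\setminus S$. The transitions do not depend on $T$. So $S^*$ consists of $S$ and the letters that can be added individually. ∎

## 5 Why Two Edits Are Hard

### 5.1 Lost Clients Have Short Descriptions

The upper bound holds beyond our single-ledger model. A *contract* has several ledgers and an explicit finite set of calls. Each call carries a list of effects, which every ledger must charge in order. It may then update some of $s$ explicitly listed resource slots. Each slot changes at most twice in a run, as with Agenra's unbound, bound and invalid states. Scopes may depend on the slots, and matching and updates take polynomial time. A revision changes only the ledgers.

**Proposition 5.1.** *Preservation for contracts with binary or unlimited quotas is in coNP.*

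*Proof.* Cut a lost client after the first call that the new contract rejects. A call is *critical* if it is the last call, changes a slot, or exhausts a grant of either contract. There are at most $N+2s+1$ critical calls.

In each gap before or between critical calls, the slots and the set of exhausted grants are constant. Each call therefore has a fixed charge vector within that gap. The total charge of the gap exhausts no grant, so its calls can be reordered freely. Calls that charge no finite grant can be removed. The gap is then described by one multiplicity per call, bounded by the sum of the finite quotas.

A verifier checks that each listed call is admitted at the start of its gap and changes no slot. It checks by arithmetic that their total charge exhausts no grant. It then executes the next critical call. ∎

### 5.2 Widening a Grant and Raising Its Quota

**Theorem 5.2 (Two edits).** *Deciding*
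$$\{b,\ell_0\}\,D\ \preceq\ \{a,b,\ell_0\}^2\,D$$
*is coNP-complete, even when every grant of $D$ has quota one.*

*Proof.* Membership follows from Proposition 5.1. For hardness, take a CNF formula with variables $v_1,\dots,v_n$ and $m$ clauses, where $n,m\ge1$. We construct $D$ so that a word is lost exactly when the formula is satisfiable.

The letters are $a$, $b$, $\ell_0,\dots,\ell_n$, a letter $p_\lambda$ for each literal $\lambda$, and a separate letter for each occurrence of a literal in a clause. Let $O_\lambda$ be the set of occurrence letters of $\neg\lambda$. For $1\le j\le m$, let $K_j$ be the set of occurrence letters of clause $j$. Also put $K_0=\{a\}$ and $K_{m+i}=\{\ell_{i-1}\}$ for $1\le i\le n$. Define
$$
\begin{aligned}
&I=\{a,\ell_0\},\qquad X=\{\ell_n\},\qquad R=\{b\},\qquad Y=\{\ell_{n-1}\},\\
&H_\lambda=\{\ell_{i-1},\ell_i,p_\lambda\}\cup O_\lambda\quad\text{for }\lambda\in\{v_i,\neg v_i\},\\
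&C_j=\{b\}\cup K_{j-1}\cup K_j\quad\text{for }1\le j\le m+n,
\end{aligned}
$$
and
$$D=I\ \ H_{v_1}H_{\neg v_1}\cdots H_{v_n}H_{\neg v_n}\ \ X\ \ C_1\cdots C_m\ \ R\ \ C_{m+1}\cdots C_{m+n}\ \ Y.$$
Write $S=\{b,\ell_0\}$ and $T=S\cup\{a\}$.

**A satisfying assignment gives a lost word.** Let $H_i$ be the unit of the true literal of $v_i$. For $1\le j\le m$, let $c_j\in K_j$ be an occurrence of a true literal. Feed the segments below in order.

| Segment | Old ledger spends | New ledger spends |
|---|---|---|
| $p_\lambda$ for each false $\lambda$ | those $H_\lambda$ | those $H_\lambda$ |
| $a\,a$ | $I,\ C_1$ | $T,\ T$ |
| $c_1\cdots c_m$ | $C_2,\dots,C_{m+1}$ | $C_1,\dots,C_m$ |
| $b$ | $S$ | $R$ |
| $\ell_0\cdots\ell_n$ | $H_1,\dots,H_n,\ X$ | $I,\ H_1,\dots,H_n$ |
| $\ell_0\cdots\ell_{n-1}$ | $C_{m+2},\dots,C_{m+n},\ Y$ | $C_{m+1},\dots,C_{m+n}$ |
| $b$ | $R$ | nothing: rejected |

The third row is correct because the only $H$-unit containing $c_j$ belongs to a false literal and is already spent.

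**A lost word gives a satisfying assignment.** After the leading grants, there must be a new-side token. It can only be the first $S$-letter of the word, whose position we call $z$. Since $T^2$ did not delete $z$, two copies of $a$ precede it, and these are old-side tokens. Only $I$ and $C_1$ contain $a$ in the old ledger. The word therefore has exactly two $a$'s, and the old side deletes one at $I$ and the other at $C_1$.

There is exactly one new-side token throughout $D$. We use the following consequence.

> (G) Suppose the old side deletes a token at a unit containing the letter of the new-side token. Then the old-side token moves to a shared position before the new-side token, which stays in place.

Indeed, otherwise the new-side token would also be hit, and both tokens would be deleted without replacement.

*Step 1: the letter at $z$ is $b$.* If it were $\ell_0$, then (G) at $I$ would give a shared $a$ or $\ell_0$ before $z$. There is no shared $a$, and $z$ is the first $S$-letter. So $z$ carries $b$. No unit of $D$ up to $X$ contains $b$, so $z$ is still the new-side token after $X$.

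*Step 2: the second $a$ chooses a literal from each clause.* We show by induction that two facts hold just before $C_j$. The new-side token is a $b$ with no shared $b$ before it, and some old-side token has a letter in $K_{j-1}$. Both hold for $j=1$.

No unit after $C_j$ meets $K_{j-1}$, so the old side must delete that token at $C_j$. By (G), it moves to a shared position $c_j$ before the new-side token. Its letter is not $b$. Nor is it in $K_{j-1}$, since it could then never be deleted. Its letter is therefore in $K_j$. The intervening unit $R$ either leaves the new-side token in place or moves it to the first shared $b$, so it preserves both facts.

We obtain positions $c_1,\dots,c_{m+n}$, all of which are shared until after $X$. The positions $c_1,\dots,c_m$ precede $z$. The remaining ones carry $\ell_0,\dots,\ell_{n-1}$.

*Step 3: the first $a$ travels to $X$.* After $X$, the old side needs $C_1,\dots,C_{m+n}$ and $Y$ to delete the second $a$ and $c_1,\dots,c_{m+n}$. Only $R$ is left over, so any other letter in its view must be $b$.

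Follow the token that starts as the first $a$. It cannot acquire the letter $b$ at any unit up to $X$, so it must vanish at or before $X$. It cannot vanish at $I$ or at an $H$-unit, because each of these contains one of the shared letters $\ell_0,\dots,\ell_{n-1}$ from Step 2. It therefore moves at $I$ to a shared $\ell_0$, which lies after $z$, and it vanishes at $X$ carrying $\ell_n$.

*Step 4: the two choices agree.* Each $p_\lambda$ and each occurrence letter lies in only one unit up to $X$. The token of Step 3 cannot move to such a letter, since it would then never be hit at $X$. It thus passes from $\ell_0$ to $\ell_n$ through $\ell$-letters only. For each $i$, it must move at $H_{\lambda_i}$ for some $\lambda_i\in\{v_i,\neg v_i\}$.

At that moment, the token lies after $z$ and before every shared letter in $H_{\lambda_i}$. The positions $c_1,\dots,c_m$ are shared and precede $z$, so none carries a letter of $O_{\lambda_i}$. Set every $\lambda_i$ true. Then each of $c_1,\dots,c_m$ is an occurrence of a true literal, and every clause is satisfied. ∎

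Unless NP = coNP, these revisions therefore have no sound and complete system of polynomial-size preservation certificates with a polynomial-time checker.

The construction has $3n+m+O(1)$ grants. Under the exponential-time hypothesis, 3-SAT has no $2^{o(n+m)}$-time algorithm [12]. That hypothesis thus also rules out a test running in time $2^{o(N)}$ times a polynomial in the input size.

**Corollary 5.3 (Widenings alone).** *Preservation is coNP-complete for:*

(a) *widening two grants of a ledger that has one unlimited grant;*

(b) *widening one grant of a finite-quota ledger, when clients must also pass a second, unchanged finite-quota ledger.*

*Proof.* Use $S$, $T$ and $D$ from Theorem 5.2. For (a), take a fresh letter $e$, write $S_e=S\cup\{e\}$ and $T_e=T\cup\{e\}$, and consider
$$S_e\,\{e\}\,D\,\{e\}^\infty\ \to\ T_e\,T_e\,D\,\{e\}^\infty .$$
On words without $e$, this is the revision of Theorem 5.2. In any lost word, the letter deleted by $S_e$ must differ from $e$ and survive $T_e^2$. It is therefore preceded by two $a$'s and by no $e$. Erasing all $e$'s then leaves a lost word.

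For (b), widen $S^2D$ to $T^2D$ and use $SD$ as the second ledger. The admitted set changes from $L(SD)$ to $L(SD)\cap L(T^2D)$. Membership in coNP follows from Proposition 5.1 in both cases. ∎

### 5.3 Fewer Units Cannot Be Hard

A *unit operation* inserts or deletes one unit, where a finite grant may first be split by I2. Theorem 5.2 uses three unit operations. Unless P = NP, three are necessary for hardness.

**Proposition 5.4.** *Preservation under at most two given unit operations is decidable in polynomial time, even with unlimited grants.*

*Proof.* Insertions preserve clients. Deletions can only shrink the language, so a sequence of them preserves clients exactly when each step does. Theorem 4.3 decides each step.

For one operation of each kind, cancel the common prefix and take a fresh letter $e$. Write $S_e=S\cup\{e\}$ and $T_e=T\cup\{e\}$.

If the revision is $SMD\to MTD$, apply Theorem 3.1 to
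$$S\,M\,T_e\,D\ \to\ S_e\,M\,T_e\,D.$$
A word $w$ is lost in the original revision exactly when $ew$ is lost in this one. If this revision loses a word, then by (1) it loses one that begins with $e$. That word has no second $e$, because the old ledger has only one $e$-unit.

If the revision is $MSD\to TMD$, apply Theorem 3.1 to
$$\{e\}\,M\,S_e\,D\,\{e\}^\infty\ \to\ T\,M\,S_e\,D\,\{e\}^\infty.$$
Again, a lost word $w$ gives the lost word $ew$. Conversely, erase the $e$'s from a lost word to obtain $w$. Ignoring $e$'s, the old input to $D$ contained $\rho_{MS}(w)$ as a subsequence, and the new input was a subsequence of $\rho_{TM}(w)$. By Lemma 2.1(a), $w$ is lost in the original revision. ∎

## 6 Revisions That Change No Behavior

A refactoring should neither lose a client nor admit a new one. Each of these conditions is coNP-complete on its own, but their conjunction is tractable.

Write a ledger in normal form as units followed by $U^\infty$. A unit is *live* if it contains a letter outside $U$ or meets a later live unit. Otherwise it is *dead*.

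The last dead unit lies in $U$ and is disjoint from all later units, so I1 and I3 remove it. Removing a dead unit changes the status of no other unit. Every ledger can thus be rewritten to a *reduced* one, in which all units are live. Let $d_P(x)$ be the number of live $x$-units of $P$.

**Lemma 6.1.** *For a ledger $P$ in normal form, $L(P)$ determines $U$ and $d_P$.*

*Proof.* The set $U$ consists of the letters all of whose powers are admitted. For $x\notin U$, every $x$-unit is live, and $d_P(x)$ is the largest admitted exponent of $x$.

Deleting a dead unit leaves the language unchanged, since both ledgers reduce to the same one. We claim that deleting a live unit $G_0$ changes it. Cancel the units before $G_0$. By liveness, there is a chain $G_0,G_1,\dots,G_r$ in ledger order, in which consecutive scopes meet and $G_r\not\subseteq U$.

Apply Theorem 3.1 with $S=G_0$ and $T=\emptyset$. Start from $(\text{new},c,\bot,\emptyset)$ with $c\in G_0\cap G_1$. Advance through the successive intersections, and finally to a letter of $G_r\setminus U$. If $r=0$, start with that letter. The path ends in a losing signature, which proves the claim.

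For $x\in U$, put $L_k=\{w:x^kw\in L(P)\}$. This is the language of $P$ with its first $k$ $x$-units deleted, or all of them if there are fewer. Liveness depends only on later units. Hence $d_P(x)$ is the number of indices $k\ge0$ with $L_{k+1}\ne L_k$. ∎

**Theorem 6.2 (Complete rules for equivalence).** *For ledgers with finite or unlimited quotas, $L(P)=L(P')$ if and only if I1–I5 rewrite $P$ to $P'$. If all quotas are finite, I1 and I2 suffice. Equivalence is decidable in polynomial time.*

*Proof.* The rules preserve $\rho_P$, and hence $L(P)$. For the converse, reduce both ledgers and write them as units. For finite quotas, this uses only I2. By Lemma 6.1, they have the same $U$ and the same count function $d$.

We use induction on the number of units of $P$ to show that I1 turns $P'$ into $P$. If $P$ has no units, then $d=0$ and $P'$ has none either. Otherwise let $G$ be the first unit of $P$. Since $d$ is positive on $G$, some unit of $P'$ meets $G$. Let $G'$ be the first such unit, and choose $x\in G\cap G'$.

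Feeding $x$ deletes $G$ from $P$ and $G'$ from $P'$. The remaining ledgers have equal languages, and therefore equal count functions. In $P$, the count drops exactly on $G$. In $P'$, it drops at least on $G'$. Hence $G'\subseteq G$.

It follows that $G'$ is disjoint from all earlier units of $P'$, so I1 moves it to the front. Deleting it then changes no other unit's status, and the count drops exactly on $G'$. Hence $G'=G$. The remaining ledgers are reduced, and the induction hypothesis applies.

For binary quotas, reduce whole grants at a time and compare the sets $U$. Take the first finite grant of $P$, with scope $G$, and the first finite grant of $P'$ that meets $G$. Reject unless the latter exists and has scope $G$. Otherwise subtract the smaller quota from both and repeat. Each round removes a grant. Accept exactly when both lists of finite grants run out together. The argument above and Lemma 2.1(b) justify each round. ∎

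## 7 Related Work

**Consumable authority.** The closest work is Agenra [1], from which we take the allocator and the preservation question. It proves the soundness of capacity extensions and independent swaps, which also follows from Lemma 2.1(a) and I1. It lifts its certificates to a deployed monitor in Lean, which we do not attempt. It gives no complexity classification or completeness theorem.

Barth and Mitchell show that online allocation cannot be monotone for arbitrary licenses, and they identify a maximal class on which it can [2]. Their NP-completeness result concerns authorizing one given sequence under a richer license language. In our model that task is easy, and the difficulty comes from comparing all sequences.

**Comparing policies.** Margrave computes the effect of a change to an access policy [8]. Dougherty, Fisler and Krishnamurthi compare policies in a changing environment [5], and Progent classifies updates to agent privileges [17]. These works do not analyze how an edit redirects charges among ordered grants.

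**Greedy matching.** First-fit is greedy bipartite matching with a fixed ranking. Reading it from the grants' side is the duality used by Karp, Vazirani and Vazirani [13]. A single moving token is the familiar alternating path from analyses of their algorithm [3]. Eden, Feige and Feldman study the worst arrival order for a given ranking [7]. Saban and Sethuraman show that it is NP-hard to decide whether some serial-dictatorship order gives an agent a specified object [16]. Hardness for unrelated ledgers is therefore to be expected. Theorem 5.2 obtains it for ledgers that differ by three units.

**Precedence orders.** Ordered grants resemble the ordered seats of reserve systems [6, 14]. Noda and Yago compare two orders of the final two blocks of seats, and they show that the comparison can reverse when further seats follow [15]. Their swap-or-relabel argument is the counterpart of Lemma 2.2. They compare preferences over admitted sets, whereas we decide inclusion over all clients with an arbitrary suffix.

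**Proof techniques.** Rule I1 is the commutation rule of trace monoids [4], and Theorem 6.2 shows that nonempty units satisfy no further relations. The phases in Proposition 5.1 follow the standard treatment of reversal-bounded counters [11]. The conflicts in Theorem 5.2 recall paths with forbidden pairs [10]. Tracking tokens through a ledger resembles the pebble algorithm for disjoint paths in acyclic graphs [9]. That algorithm is polynomial for every fixed number of paths, whereas the order of calls makes three tokens hard here.

## 8 Discussion and Conclusion

For a single finite-quota ledger, a maintainer who makes one edit at a time can obtain an exact verdict for each step without enumerating counters or bounding client length. Refactorings of any size can also be checked exactly. The difficult case arises when one edit loses clients and a second is meant to restore them. Corollary 5.3 also supports Agenra's choice to certify its two ledgers separately, since reasoning about them jointly is hard for a single widening.

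The proofs here are not mechanized. With unlimited grants, Theorem 4.3 does not cover moves across several grants or replacement of a scope by an incomparable one. When bindings change during a run, applying our tests to matching-table rows remains sound for preservation, but a lost word of rows need not be an executable client. Exact one-edit checking for a single ledger with run-time bindings remains open.
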